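# OPTIMAL CONVERGENCE FACTORS FOR INEXACT UZAWA ALGORITHMS WITH RESIDUAL FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elman and Golub bounded the convergence factor of the Uzawa algorithm for symmetric saddle point systems when each inner solve is stopped at a tolerance proportional to the previous outer residual. Their bound gives convergence if the scaled tolerance $\eta$ is below $1/(\kappa+1)$, where $\kappa$ is the condition number of the Schur complement. A variant is introduced here that adds momentum and feeds the inner residuals back into later right-hand sides. Given $\eta$ and bounds for the spectrum of the Schur complement, it converges under the same stopping criterion for every $\eta<1$ and every inner solver. Its convergence factor is the positive root of
$$\sigma^2=(1-\eta)\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\sigma+\eta ,$$
and it satisfies $1-\sigma\ge(1-\eta)/(\sqrt\kappa+1)$. This factor is worst-case optimal among all methods, stationary or adaptive, that use this criterion and satisfy a linear span condition. The exact worst-case factor of the unmodified algorithm is also determined. Finally, the order $\sqrt\kappa$ is retained when each inner solve, linear or not, only reduces the energy norm of its error by a fixed factor below $1/13$.

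**Key words.** saddle point, Uzawa, inexact, inner/outer, error feedback, lower bound

**AMS subject classifications.** primary 65F10; secondary 65N22, 65Y20

## 1. Introduction.

We study iterative methods for the system

$$
\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}f\\ 0\end{pmatrix}, \tag{1}
$$

in which $A$ is symmetric positive definite and $C$ is symmetric positive semidefinite. Eliminating $u$ gives $Sp=b$, with $S=BA^{-1}B^T+C$ and $b=BA^{-1}f$. Throughout, the spectrum of $S$ lies in a known interval $[\lambda_1,\lambda_2]$ with $0<\lambda_1<\lambda_2$, and

$$
\kappa=\frac{\lambda_2}{\lambda_1},\qquad \rho_*=\frac{\kappa-1}{\kappa+1},\qquad \rho_c=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

When systems with $A$ are solved exactly, $\rho_*$ is the convergence factor of the optimally tuned Uzawa algorithm and $\rho_c$ is that of its Chebyshev acceleration. Norms without subscripts are Euclidean, and arithmetic is exact.

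Elman and Golub [8] analyzed the following inexact algorithm:

$$
\begin{aligned}
&\textbf{for } k=0,1,2,\dots\ \textbf{do}\\
&\qquad \text{Find } u_{k+1} \text{ with } Au_{k+1}=f-B^Tp_k+\delta_k\\
&\qquad r_{k+1}=Bu_{k+1}-Cp_k\\
&\qquad p_{k+1}=p_k+\alpha r_{k+1}\\
&\textbf{enddo}
\end{aligned} \tag{2}
$$

The inner solver is arbitrary, and its residual is subject only to

$$
\|\delta_k\|\le\tau\|r_k\|,\qquad k\ge1. \tag{3}
$$

Let $\eta>0$ be any number with $\eta\ge\tau\|BA^{-1}\|$. For $\nu\ge0$, let

$$
\chi(\nu)=\tfrac12\left(\nu+\sqrt{\nu^2+4\eta}\right) \tag{4}
$$

be the positive root of $x^2=\nu x+\eta$. This function is increasing, and $\chi(\nu)<1$ if and only if $\nu<1-\eta$. The main result of [8], Theorem 2.2 there, is
$$\|r_k\|\le c\,\chi(\rho+\eta)^k,\qquad \rho=\|I-\alpha S\|.$$
With the best value $\rho=\rho_*$, it proves convergence for $\eta<1/(\kappa+1)$, and the resulting factor always exceeds $\rho_*$.

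Our purpose is to find the best convergence factor that criterion (3) permits. For every $\eta<1$, we show that it is

$$
\sigma=\chi\big((1-\eta)\rho_c\big). \tag{5}
$$

It is attained by an explicit modification of (2) that needs the same matrix operations per step and a few more vector updates (Theorem 3.2). No method in a broad class of linear span methods using (3) does better in the worst case, even with adaptively chosen coefficients (Theorem 4.2). For fixed $\eta$ and large $\kappa$,

$$
1-\sigma\sim\frac{1-\eta}{1+\eta}\cdot\frac{2}{\sqrt\kappa}.
$$

Thus inexactness costs only the factor $(1+\eta)/(1-\eta)$ relative to exact Chebyshev iteration. The modification exploits the fact that $\delta_k$ is known, although its effect $BA^{-1}\delta_k$ on the outer iteration is not.

Much of the work since [8] concerns inner solvers that reduce the energy norm of the error by a fixed factor. Bramble, Pasciak, and Vassilev [4] allowed nonlinear solvers and required a factor of order $1/\kappa$. Later analyses by Cheng [6], Hu and Zou [13], and Bacuta [1] led to conditions independent of $\kappa$. The outer iteration in these analyses is of first order, so its worst-case factor is $1-O(1/\kappa)$. (Hu and Zou also give variants in which each outer step contains a further iteration on an approximate Schur complement.) The order $\sqrt\kappa$ is classical when the inner solver is a fixed symmetric positive-definite linear operator [3], [18]; see also [5]. It can also be kept in the outer iteration by tying the tolerances to the final accuracy [20] or by prescribing their decay [19]. Inexact preconditioner solves in Chebyshev iteration are treated in [11]. Theorem 5.1 below gives the order $\sqrt\kappa$ for an arbitrary solver with a fixed reduction factor below $1/13$.

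Algorithm (2) is also a gradient method with relative errors. For such methods on smooth strongly convex functions, the order $\sqrt\kappa$ has been proved for error levels $O(\kappa^{-1/2})$ by Gannot [9] and $O(\kappa^{-1/4})$ by Vasin, Tyurin, and Gasnikov [22]. Vasin and Gasnikov [21] showed that any fixed error level rules it out, even for quadratics. Their methods have no access to the errors, so that bound does not apply here.

Several of our tools come from elsewhere. Error feedback originates in sigma-delta modulation. It has been analyzed for compressed gradients, where the gradient error itself is known, by Berg Thomsen, Taylor, and Dieuleveut [2] and, with momentum, by Lin, Kostina, and Hassibi [15]. Our upper bounds use a weighted small-gain argument of the kind found in [9] and [14]. The form of the new algorithm was suggested by the convex parametrization of robust controllers of Rantzer and Megretski [17]. The lower bound combines the familiar tridiagonal example [16] with the Takenaka–Malmquist rational functions [10]. No theorem from these sources is needed in the proofs.

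The paper is organized as follows. In §2, we prove the basic estimate and find the exact worst-case factor of (2). The new algorithm is analyzed in §3, and its optimality is proved in §4. Inner solves of fixed accuracy are treated in §5 and preconditioning in §6. In §7, we evaluate the bounds for the Stokes problems of [8].

## 2. The inexact Uzawa algorithm.

Write $e_k=u-u_k$, $\epsilon_k=p-p_k$, and $w_k=BA^{-1}\delta_k$. Then $r_k=-(Be_k-C\epsilon_{k-1})$, which up to sign is the quantity estimated in [8]. Criterion (3) implies $\|w_k\|\le\eta\|r_k\|$ for $k\ge1$. No condition is placed on $\delta_0$.

Given $\sigma\in(0,1)$, we put $\beta=\eta/\sigma$ and use the formal power series

$$
R(z)=\sum_{k\ge0}\sigma^{-k}r_{k+1}z^k,\qquad W(z)=\sum_{k\ge0}\sigma^{-k}w_kz^k .
$$

The series $E$, $P$, and $\Delta$ are formed from $\epsilon_k$, $p_k$, and $\delta_k$ in the same way as $W$. A function $\Phi(S,z)$ acts as $\Phi(\lambda,z)$ on the eigenspace of $S$ belonging to $\lambda$. All our upper bounds rest on the following estimate.

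**LEMMA 2.1.** *Suppose that, for some vector $v$,*

$$
R(z)=\Phi(S,z)\,\big[\,v+(1-z/\sigma)W(z)\,\big]. \tag{6}
$$

*Suppose also that for each $\lambda\in[\lambda_1,\lambda_2]$, the function $\Phi(\lambda,\cdot)$ is rational, has no poles in $|z|\le1$, and satisfies*

$$
\beta\,|1-z/\sigma|\,|\Phi(\lambda,z)|\le1\qquad\text{for }|z|=1. \tag{7}
$$

*Then for every $k\ge0$,*

$$
\eta^2\sum_{j=1}^{k+1}\sigma^{-2j}\|r_j\|^2\le\sum_{j=0}^{k}\sigma^{-2j}\|w_j\|^2+\frac{\sigma^2}{1-\sigma^2}\|v\|^2 . \tag{8}
$$

*If (3) also holds, then for every $k\ge1$,*

$$
\|r_k\|\le c(v)\,\sigma^k,\qquad c(v)=\frac1\eta\left(\|w_0\|^2+\frac{\sigma^2}{1-\sigma^2}\|v\|^2\right)^{1/2}. \tag{9}
$$

*Proof.* Expanding in an orthonormal basis of eigenvectors of $S$ reduces (8) to the scalar case. Let $\widetilde W$ be $W$ truncated after the term in $z^k$, and let $\widetilde R$ be given by (6) with $\widetilde W$ in place of $W$. Then $\widetilde R$ is analytic on the closed unit disk and agrees with $R$ through degree $k$. By (7), on the unit circle

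$$
\beta|\widetilde R(z)|\le\left|\widetilde W(z)+\frac{v}{1-z/\sigma}\right|=\Big|\widetilde W(z)-v\sum_{j\ge1}\sigma^jz^{-j}\Big|.
$$

The two terms on the right have no power of $z$ in common, so Parseval's identity gives (8).

Under (3), the terms with $1\le j\le k$ on the right of (8) are bounded by the corresponding terms on the left. Cancelling them gives (9) at index $k+1$. $\square$

We first apply the lemma to (2), for which

$$
r_{k+1}=S\epsilon_k+w_k,\qquad \epsilon_{k+1}=\epsilon_k-\alpha r_{k+1},\qquad Ae_{k+1}=-B^T\epsilon_k-\delta_k. \tag{10}
$$

**THEOREM 2.2.** *Let $0<\eta<1$, $\alpha>0$, and $\nu=\max_{i=1,2}|1-\eta-\alpha\lambda_i|$.*

(a) *If $\alpha\lambda_2<2(1-\eta)$, then $\chi(\nu)<1$, and algorithm (2) with criterion (3) makes $r_k$, $\epsilon_k$, and $e_k$ all $O(\chi(\nu)^k)$.*

(b) *For every $\alpha>0$, there are a problem with spectrum in $[\lambda_1,\lambda_2]$ and $\tau\|BA^{-1}\|=\eta$, and residuals satisfying (3), for which $\limsup\|r_k\|^{1/k}=\chi(\nu)$.*

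*The best parameter is therefore $\alpha=2(1-\eta)/(\lambda_1+\lambda_2)$, with worst-case factor $\chi((1-\eta)\rho_*)$.*

*Proof.* (a) The condition on $\alpha$ is equivalent to $\nu<1-\eta$. In this proof let $\sigma=\chi(\nu)$, so that $\nu=\sigma-\beta$. By (10),
$$R=SE+W,\qquad (1-z/\sigma)E=\epsilon_0-(\alpha z/\sigma)R.$$
Hence (6) holds with $v=S\epsilon_0$ and $\Phi(\lambda,z)=(1-\mu z/\sigma)^{-1}$, where $\mu=1-\alpha\lambda$. Since $|\mu-\eta|\le\sigma-\beta$ and $\eta=\sigma\beta$, we have

$$
\sigma-\mu\ge\beta(1-\sigma)>0,\qquad \sigma+\mu\ge\beta(1+\sigma)>0.
$$

So $|\mu|<\sigma$, and the inequality $\beta^2|\sigma-z|^2\le|\sigma-\mu z|^2$ holds at $z=\pm1$. Both sides are affine in $\operatorname{Re}z$ on the unit circle, so it holds on the whole circle. This is (7). Now (9) bounds $r_k$, (3) bounds $\delta_k$, and (10) bounds the errors.

(b) Let $\lambda$ be the endpoint at which the maximum defining $\nu$ is attained. Take the scalar problem $A=B=\lambda$, $C=0$, $f=1$, with $p_0=0$, $\tau=\eta$, and $\delta_k=-\eta r_k$, where $r_0=0$. Then $r_1=1$, and (10) gives
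$$r_{k+1}=(1-\eta-\alpha\lambda)r_k+\eta r_{k-1}.$$
The characteristic roots are distinct, both occur in the solution, and the larger modulus is $\chi(\nu)$. $\square$

*Remark 2.1.* If $\lambda_1$ and $\lambda_2$ are the extreme eigenvalues, then $\nu\le\rho+\eta$, with equality when $\alpha\ge2/(\lambda_1+\lambda_2)$. The bound of [8] is thus sharp for the parameter used there, and the restriction $\eta<1/(\kappa+1)$ comes from that choice of parameter. A similar damping of the step is known for gradient descent with errors relative to the current gradient [7].

## 3. Residual feedback.

From now on, $0<\eta<1$, $\sigma$ is given by (5), and

$$
\beta=\frac\eta\sigma,\qquad \alpha=\frac{1-\sigma^2}{\sqrt{\lambda_1\lambda_2}},\qquad \theta=\frac{\sigma^2-\eta^2}{1-\sigma^2}. \tag{11}
$$

The new algorithm starts from $p_0=p_{-1}=0$, $r_0=s_0=0$, and $g_0=g_1=\theta f$:

$$
\begin{aligned}
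&\textbf{for } k=0,1,2,\dots\ \textbf{do}\\
&\qquad \text{Find } u_{k+1} \text{ with } Au_{k+1}=f-B^Tp_k+g_k+\delta_k\\
&\qquad r_{k+1}=Bu_{k+1}-Cp_k\\
&\qquad s_{k+1}=r_{k+1}-\eta\,(r_k+s_k)\\
&\qquad p_{k+1}=p_k+\sigma^2(p_k-p_{k-1})+\alpha s_{k+1}\\
&\qquad g_{k+2}=\eta^2g_k-(\sigma^2-\eta^2)\,\delta_k\\
&\textbf{enddo}
\end{aligned} \tag{12}
$$

The inner solver receives the right-hand side $f-B^Tp_k+g_k$, and $\delta_k$ is its residual for that system. The stopping criterion is still (3). For $\eta=0$, the update of $p_k$ is that of the second-order Richardson method [12].

We begin with some relations among the parameters. The definition of $\sigma$ says that $\sigma-\beta=(1-\eta)\rho_c$. Since $\eta=\sigma\beta$, it follows that $0<\beta<\sigma<1$ and

$$
\sigma=\frac{\rho_c+\beta}{1+\rho_c\beta},\qquad (1\mp\sigma)(1\pm\beta)=(1-\eta)(1\mp\rho_c). \tag{13}
$$

The quotient of the last two identities is
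$$\sqrt\kappa=\frac{(1+\sigma)(1-\beta)}{(1-\sigma)(1+\beta)}.$$
With $a=\alpha/\sigma$, this gives

$$
a\lambda_1=\frac{(1-\sigma)^2}{\sigma}\,\frac{1+\beta}{1-\beta},\qquad a\lambda_2=\frac{(1+\sigma)^2}{\sigma}\,\frac{1-\beta}{1+\beta}. \tag{14}
$$

Next we bring (12) into the form (6). Let

$$
N(z)=(1-\sigma z)(1-z/\sigma),\qquad H(z)=\frac{1-z^2}{1-\beta^2z^2}.
$$

The recurrence for $s_k$ shows that $\sum_k\sigma^{-k}s_{k+1}z^k=\frac{1-\beta z}{1+\beta z}R$. The recurrence for $p_k$ then gives

$$
N P=az\,\frac{1-\beta z}{1+\beta z}\,R. \tag{15}
$$

The series $G=\sum_k\sigma^{-k}g_kz^k$ satisfies
$$(1-\beta^2z^2)G=\theta(1+z/\sigma)f-(1-\beta^2)z^2\Delta,$$
and the choice of $\theta$ ensures that
$$1-\beta^2z^2+\theta(1-z^2/\sigma^2)=(1+\theta)(1-z^2).$$
Hence, with $U=\sum_k\sigma^{-k}u_{k+1}z^k$,

$$
AU=\frac{f}{1-z/\sigma}+G+\Delta-B^TP=H\left[\frac{(1+\theta)f}{1-z/\sigma}+\Delta\right]-B^TP. \tag{16}
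$$

Thus the feedback passes the inner residuals through the filter $H$, and the starting values of $g_k$ do the same for $f$.

Now multiply (16) by $BA^{-1}$ and subtract $CP$, which gives an expression for $R$. Multiplying by $N$ and using (15), we obtain

$$
\left[N+az\,\frac{1-\beta z}{1+\beta z}\,S\right]R=(1-\sigma z)H\,\big[(1+\theta)b+(1-z/\sigma)W\big].
$$

This is (6) with $v=(1+\theta)b$ and

$$
\Phi(\lambda,z)=\frac{1-\sigma z}{(1-\beta z)^2\,y_\lambda(z)},\qquad
y_\lambda(z)=\frac{1}{1-z^2}\left[N(z)\frac{1+\beta z}{1-\beta z}+a\lambda z\right]. \tag{17}
$$

The derivation holds for arbitrary $\delta_k$. The key property of $y_\lambda$ is that its real part on the unit circle does not depend on $\lambda$.

**LEMMA 3.1.** *For $\lambda\in[\lambda_1,\lambda_2]$, the function $\Phi(\lambda,\cdot)$ of (17) has no poles in $|z|\le1$ and satisfies (7).*

*Proof.* For $z=e^{it}\ne\pm1$,

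$$
N(z)=-\frac z\sigma|1-\sigma z|^2,\qquad \frac{z}{1-z^2}=\frac{i}{2\sin t},\qquad \operatorname{Im}\frac{1+\beta z}{1-\beta z}=\frac{2\beta\sin t}{|1-\beta z|^2}.
$$

Therefore

$$
\operatorname{Re}y_\lambda(z)=\frac\beta\sigma\,\frac{|1-\sigma z|^2}{|1-\beta z|^2}\ge m, \tag{18}
$$

where $m>0$ is a constant.

The only possible poles of $y_\lambda$ in the closed disk are simple poles at $\pm1$. By (14),

$$
\lim_{z\to1}(1-z)y_\lambda(z)=\frac{a(\lambda-\lambda_1)}2,\qquad \lim_{z\to-1}(1+z)y_\lambda(z)=\frac{a(\lambda_2-\lambda)}2 .
$$

Consequently

$$
y_\lambda(z)=y_*(z)+\frac{a(\lambda-\lambda_1)}4\,\frac{1+z}{1-z}+\frac{a(\lambda_2-\lambda)}4\,\frac{1-z}{1+z},
$$

where $y_*$ is analytic on the closed disk. The last two terms have nonnegative real part in the disk and zero real part on the circle away from $\pm1$. By (18) and the minimum principle, $\operatorname{Re}y_*\ge m$ on the closed disk.

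It follows that $|1/y_\lambda|\le1/m$ on the closed disk, with $\pm1$ removed. So the rational function $1/y_\lambda$ has no poles in $|z|\le 1$, and neither has $\Phi$.

Finally, $|1-z/\sigma|=|1-\sigma z|/\sigma$ on the circle, so (18) gives

$$
\beta\,|1-z/\sigma|\,|\Phi(\lambda,z)|=\frac{\operatorname{Re}y_\lambda(z)}{|y_\lambda(z)|}\le1 .
$$

The inequality extends to $z=\pm1$ by continuity. $\square$

Lemmas 2.1 and 3.1 together give our main convergence result.

**THEOREM 3.2.** *Let the spectrum of $S$ lie in $[\lambda_1,\lambda_2]$, and let $0<\eta<1$ satisfy $\eta\ge\tau\|BA^{-1}\|$. For any inner solver satisfying (3), algorithm (12) gives*

$$
\|Be_k-C\epsilon_{k-1}\|=\|r_k\|\le c\,\sigma^k\qquad(k\ge1),
$$

*where*

$$
\sigma=\tfrac12\left((1-\eta)\rho_c+\sqrt{(1-\eta)^2\rho_c^2+4\eta}\right),\qquad
c=\frac1\eta\left(\|w_0\|^2+\frac{\sigma^2(1+\theta)^2}{1-\sigma^2}\|b\|^2\right)^{1/2}.
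$$

By (13),

$$
1-\sigma=\frac{2(1-\eta)}{(1+\beta)(\sqrt\kappa+1)}\ge\frac{1-\eta}{\sqrt\kappa+1}. \tag{19}
$$

Since $\beta\to\eta$ as $\kappa\to\infty$, this also proves the asymptotic formula of §1.

The errors converge with the same factor.

**COROLLARY 3.3.** *Under the hypotheses of Theorem 3.2, $\|\epsilon_k\|\le3c\,\sigma^k/\lambda_1$ and $\|e_k\|=O(\sigma^k)$.*

*Proof.* From (1) and (12),

$$
S\epsilon_k=r_{k+1}-BA^{-1}(g_k+\delta_k),\qquad Ae_{k+1}=-B^T\epsilon_k-g_k-\delta_k. \tag{20}
$$

The last line of (12) can be written as
$$\sigma^{-k-2}g_{k+2}=\beta^2\sigma^{-k}g_k-(1-\beta^2)\sigma^{-k}\delta_k.$$
So for any seminorm $|\cdot|$,

$$
\sigma^{-k}|g_k|\le\max\Big\{\theta|f|/\sigma,\ \sup_j\sigma^{-j}|\delta_j|\Big\}. \tag{21}
$$

Take $|x|=\|BA^{-1}x\|$. The first entry of the maximum is at most $\eta c$ because $\theta\le\sigma^2(1+\theta)$. The second is at most $\eta c$ by (3) and Theorem 3.2. Then (20) gives $\lambda_1\|\epsilon_k\|\le(\sigma+2\eta)c\,\sigma^k$.

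With the Euclidean norm, (3) and (21) show that $\delta_k$ and $g_k$ are $O(\sigma^k)$. The bound on $e_k$ follows from (20). $\square$

*Remark 3.1.* The identity $\rho_*-\rho_c=\rho_c(1-\rho_c\rho_*)$ shows that $\sigma<\rho_*$ exactly when $\eta<\rho_c\rho_*$. In that range, which approaches all of $(0,1)$ as $\kappa$ grows, (12) has a smaller convergence factor than the *exact* Uzawa algorithm. The constant $c$ has not been optimized. For fixed $\eta$, the coefficient of $\|b\|$ in it grows like $\kappa^{3/4}$.

*Remark 3.2.* To use an initial guess $\bar p$, replace $p_k$ by $p_k+\omega_k\bar p$ in the first two lines of the loop, where $\omega_k=1+\theta\eta^{2\lfloor k/2\rfloor}$. The contribution of $f$ to $f+g_k$ is $\omega_kf$. Hence (6) and Theorem 3.2 hold with $b-S\bar p$ in place of $b$.

## 4. A lower bound.

We now show that $\sigma$ cannot be reduced by longer recurrences, other feedback rules, or variable parameters. A *span method* starts from $p_0=0$. At step $k\ge0$, it chooses

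$$
p_k\in\operatorname{span}\{r_1,\dots,r_k\},\qquad
\phi_k\in\operatorname{span}\{f,\ B^Tr_1,\dots,B^Tr_k,\ \delta_0,\dots,\delta_{k-1}\},
$$

with $\phi_0\ne0$. It receives $u_{k+1}$ with $Au_{k+1}=\phi_k+\delta_k$, where $\delta_k$ is restricted only by (3), and it forms $r_{k+1}=Bu_{k+1}-Cp_k$. The coefficients may depend in any way on the problem and on the preceding steps. The second span contains $Au_1,\dots,Au_k$. Algorithm (2) with $p_0=0$ and algorithm (12) are both span methods.

Let $\mathcal H$ be the space of power series with real square-summable coefficients. It is a copy of $\ell^2$, and its inner product $(h_1,h_2)$ is the mean of $h_1\overline{h_2}$ over the unit circle. Let $Z$ be multiplication by $z$, so that $Z^*h=(h-h(0))/z$. Put

$$
S=\xi\big[(1+\rho_c^2)I-\rho_c(Z+Z^*)\big],\qquad \xi=\frac{\lambda_1}{(1-\rho_c)^2}=\frac{\lambda_2}{(1+\rho_c)^2}.
$$

The spectrum of $S$ lies in $[\lambda_1,\lambda_2]$. Our test problem is

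$$
A=B=S,\qquad C=0,\qquad f=\xi\ \ (\text{a constant function}),\qquad \tau=\eta. \tag{22}
$$

Its Schur complement is $S$, and $BA^{-1}=I$. Its solution is $u=0$, $p=1/(1-\rho_cz)$, because $Z^*p=\rho_cp$ and $\rho_cZp=p-1$. Note that $(p,h)=h(\rho_c)$ for all $h\in\mathcal H$.

With exact solves, the iterates of a span method are polynomials in $z$. We use the inner residuals to confine them to less favorable spaces of rational functions. For $t_1,\dots,t_d\in[0,1)$, let

$$
q=\prod_{j=1}^d(1+t_jz),\qquad \psi=\prod_{j=1}^d\frac{z+t_j}{1+t_jz}.
$$

Let $K(\psi)$ and $K^+(\psi)$ consist of the functions $\pi/q$, where $\pi$ is a real polynomial of degree at most $d-1$ and at most $d$, respectively. Both spaces grow when another factor is appended to $\psi$. Since $|\psi|=1$ on the circle, multiplication by $\psi$ preserves norms.

**LEMMA 4.1.** *For $d\ge1$, the following hold.*

(a) *$K(\psi)$ is orthogonal to $\psi\mathcal H$, and $K^+(\psi)=K(\psi)\oplus\operatorname{span}\{\psi\}$.*

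(b) *$f\in K^+(\psi)$ and $SK(\psi)\subset K^+(\psi)$.*

(c) *$\|p-x\|\ge\psi(\rho_c)\|p\|$ for all $x\in K(\psi)$.*

*Proof.* (a) On the circle, $\psi=z^d\bar q/q$, so
$$\psi h\,\overline{\pi/q}=h\,z^d\bar\pi/q.$$
If $\deg\pi<d$, then $z^d\bar\pi$ is a polynomial that vanishes at $0$, so the mean of this function is zero. The second claim holds because the numerator of $\psi$ has degree exactly $d$.

(b) This follows from $1=q/q$, $Z(\pi/q)=z\pi/q$, and $Z^*(\pi/q)=(\pi-\pi(0)q)/(zq)$.

(c) By (a),
$$(p-x,\psi p)=(p,\psi p)=\psi(\rho_c)p(\rho_c)=\psi(\rho_c)\|p\|^2.$$
Since $\|\psi p\|=\|p\|$, the Cauchy–Schwarz inequality gives the result. $\square$

**THEOREM 4.2.** *Let $0<\eta<1$, and let $\sigma$ be given by (5). For every span method applied to (22), there are residuals with $\delta_0=0$ and $\|\delta_k\|=\tau\|r_k\|$ for $k\ge1$, such that*

$$
\max\left\{\frac{\|r_{n+1}\|}{\|r_1\|},\ \frac{\|\epsilon_{n+1}\|}{\rho_c\|\epsilon_0\|}\right\}\ge\sigma^n\qquad\text{for all }n\ge1. \tag{23}
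$$

*In particular, the errors $(e_k,\epsilon_k)$ are not $O(\tilde\sigma^k)$ for any $\tilde\sigma<\sigma$.*

*Proof.* For (22), we have $r_{k+1}=\phi_k+\delta_k$. We construct products $\psi_k$ such that

$$
r_1,\dots,r_k\in K(\psi_k),\qquad \delta_0,\dots,\delta_{k-1}\in K^+(\psi_k),\qquad r_k\ne0, \tag{24}
$$

together with numbers $t_k\in(0,1]$ such that

$$
\psi_{k+1}=\psi_k\,\frac{z+t_k}{1+t_kz},\qquad t_k\|r_{k+1}\|\ge\eta\|r_k\|. \tag{25}
$$

When $t_k=1$, the new factor equals $1$ and the spaces are left unchanged.

Since $\delta_0=0$, the function $r_1=\phi_0$ is a nonzero constant, so (24) holds for $k=1$ with $\psi_1=z$. Suppose that (24) holds at step $k$. By Lemma 4.1(b), $\phi_k\in K^+(\psi_k)$. Thus $\phi_k=x+\zeta\psi_k$, with $x\in K(\psi_k)$ and $\zeta$ real.

If $\zeta\ne0$, define $t_k\in(0,1)$ by $|\zeta|t_k/\sqrt{1-t_k^2}=\eta\|r_k\|$, and choose

$$
\delta_k=-\frac{\zeta t_kz\,\psi_k}{1+t_kz},\qquad\text{so that}\qquad r_{k+1}=x+\frac{\zeta\psi_k}{1+t_kz}.
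$$

Then $\|\delta_k\|=\eta\|r_k\|$, $r_{k+1}\in K(\psi_{k+1})$, and $\delta_k\in K^+(\psi_{k+1})$. The two terms of $r_{k+1}$ are orthogonal by Lemma 4.1(a). Hence
$$\|r_{k+1}\|\ge\frac{|\zeta|}{\sqrt{1-t_k^2}}=\frac{\eta\|r_k\|}{t_k}.$$

If $\zeta=0$, take $t_k=1$ and $\delta_k=\pm\eta r_k$, with the sign that makes $(x,\delta_k)\ge0$. Then $\delta_k$ and $r_{k+1}$ lie in $K(\psi_k)$, and $\|r_{k+1}\|\ge\eta\|r_k\|$. This completes the construction.

Now fix $n$, and suppose that $\|r_{n+1}\|<\sigma^n\|r_1\|$. Multiplying the inequalities in (25) gives
$$t_1\cdots t_n>(\eta/\sigma)^n=\beta^n.$$
Consider

$$
F(s)=\log\frac{\rho_c+e^s}{1+\rho_ce^s},\qquad F'(s)=\frac{1-\rho_c^2}{1+\rho_c^2+2\rho_c\cosh s}.
$$

This function is increasing and convex on $s\le0$, and $F(\log\beta)=\log\sigma$ by (13). Jensen's inequality gives $\sum_{k=1}^nF(\log t_k)\ge n\log\sigma$. Since $p_{n+1}\in K(\psi_{n+1})$, Lemma 4.1(c) yields

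$$
\frac{\|\epsilon_{n+1}\|}{\|\epsilon_0\|}\ge\psi_{n+1}(\rho_c)=\rho_c\prod_{k=1}^n\frac{\rho_c+t_k}{1+\rho_ct_k}\ge\rho_c\,\sigma^n .
$$

This proves (23). The last assertion follows because $r_k=-Be_k$. $\square$

Any finite number of steps can be reproduced with matrices.

**COROLLARY 4.3.** *Suppose that the coefficients of a span method depend only on $k,\lambda_1,\lambda_2,\eta$, and the inner products among the vectors $f,u_j,r_j,B^Tr_j,\delta_{j-1}$ already computed. Then for each $n$, the inequality in (23) holds for some matrix problem and some residuals satisfying (3). This problem has blocks of order at most $2n+4$, $C=0$, $\tau\|BA^{-1}\|=\eta$, and Schur complement spectrum in $[\lambda_1,\lambda_2]$.*

*Proof.* In the preceding construction, let $X$ be the span of $K^+(\psi_{n+1})$, $p$, and $u_1,\dots,u_{n+1}$. Its dimension is at most $2n+4$. Let $S_X$ be the orthogonal compression of $S$ to $X$. Its spectrum lies in $[\lambda_1,\lambda_2]$, and it agrees with $S$ on $p$ and on $u_j$ and $r_j$ for $j\le n+1$. With $S_X$ in place of $S$ in (22), the solution is unchanged. The same residuals then produce the same iterates through $r_{n+1}$ and $p_{n+1}$. $\square$

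For $\delta_0=0$, Theorem 3.2 and Corollary 3.3 bound both ratios in (23) by $\sigma^n$ times a constant that depends only on $\kappa$ and $\eta$. The upper and lower bounds therefore agree to within such a constant.

*Remark 4.1.* For $\eta\ge1$, the same construction gives $\|r_{k+1}\|\ge\|r_k\|$. Thus $\eta<1$ is the full range in which a span method can be guaranteed to converge. In [8], the inequality (3) is strict. This does not change the optimal factor, since Theorem 4.2 applies to every smaller tolerance and $\sigma$ is continuous in $\eta$.

## 5. Inner iterations of fixed accuracy.

Criterion (3) does not itself limit the number of inner iterations, since $\|r_k\|$ may happen to be very small. We now show that the gain in (12) does not come from solving the inner systems more accurately as $\kappa$ grows.

Let $\phi_k=f-B^Tp_k+g_k$, and start the inner iteration from
$$v_k=u_k+\sigma^2(u_k-u_{k-1}),\qquad u_0=u_{-1}=0.$$
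In place of (3), assume the accuracy condition of [4]:

$$
\|u_{k+1}-A^{-1}\phi_k\|_A\le\gamma\,\|v_k-A^{-1}\phi_k\|_A\qquad(k\ge0). \tag{26}
$$

The solver may be nonlinear and may change from step to step.

**THEOREM 5.1.** *Let $0<\gamma<1/13$, and choose the parameters (5) and (11) with $\eta=13\gamma$. If (26) holds, then algorithm (12) makes $r_k$, $\epsilon_k$, and $e_k$ all $O(\sigma^k)$, and*
$$1-\sigma\ge\frac{1-13\gamma}{\sqrt\kappa+1}.$$

*Proof.* Let $\delta_k^0=Av_k-\phi_k$, with series $\Delta^0$. Condition (26) reads $\|\delta_k\|_{A^{-1}}\le\gamma\|\delta^0_k\|_{A^{-1}}$. The series of $u_{k+1}-v_k$ is $NU$, so $\Delta^0=\Delta-NAU$. By (15) and (16),

$$
\Delta^0=(1-NH)\Delta+az\,\frac{1-\beta z}{1+\beta z}\,B^TR-(1+\theta)(1-\sigma z)Hf. \tag{27}
$$

Define

$$
X_k^2=\lambda_2\sum_{j=0}^k\sigma^{-2j}\|\delta_j\|_{A^{-1}}^2,\qquad Y_k^2=\sum_{j=0}^k\sigma^{-2j}\|r_{j+1}\|^2,\qquad \ell=\frac{(1+\sigma)^2}{\sigma}.
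$$

Since $BA^{-1}B^T\le S\le\lambda_2I$, we have
$$\|B^Tx\|_{A^{-1}}\le\sqrt{\lambda_2}\,\|x\|,\qquad \|w_j\|\le\sqrt{\lambda_2}\,\|\delta_j\|_{A^{-1}}.$$
On the unit circle,

$$
|N|\le\ell,\qquad |H|=\left|1-\frac{(1-\beta^2)z^2}{1-\beta^2z^2}\right|\le2,\qquad a\lambda_2\left|\frac{1-\beta z}{1+\beta z}\right|\le\ell,
$$

where the last bound uses (14).

Multiplication by a function analytic on the closed disk increases the $\ell^2$ norm of the first $k+1$ coefficients by at most its maximum modulus. The last term of (27) has square-summable coefficients. Hence

$$
X_k\le\gamma\big[(1+2\ell)X_k+\ell\,Y_k+c_1\big].
$$

Inequality (8), which does not require (3), gives $\beta Y_k\le X_k+c_2$. Here $c_1$ and $c_2$ are independent of $k$. Combining the two estimates,

$$
\big[\beta-\gamma(\ell+\beta+2\beta\ell)\big]X_k\le\gamma(\ell c_2+\beta c_1).
$$

The bracket is positive, because $\gamma=\sigma\beta/13$ and
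$$\sigma(\ell+\beta+2\beta\ell)=(1+\sigma)^2(1+2\beta)+\eta<13.$$
So $X_k$ and $Y_k$ are bounded, and $\delta_k$ and $r_k$ are $O(\sigma^k)$. The error bounds follow from (20) and (21), and the bound on $\sigma$ is (19). $\square$

Any solver that reduces the energy norm of the error by a fixed factor less than one achieves $\gamma=1/26$ after a fixed number of restarts. Asymptotically, then, $O(\sqrt\kappa)$ calls to such a solver gain one digit of accuracy, compared with order $\kappa$ for a first-order outer iteration. We do not claim that the constant $13$ is best possible.

## 6. Preconditioning.

Let $Q=LL^T$ be a symmetric positive-definite preconditioner for $S$. As in [8], we apply the preceding results to the system with blocks $\tilde B=L^{-1}B$ and $\tilde C=L^{-1}CL^{-T}$ and unknown $L^Tp$. In the original variables, the pressure update of (12) becomes

$$
p_{k+1}=p_k+\sigma^2(p_k-p_{k-1})+\alpha Q^{-1}s_{k+1},
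$$

and (3) becomes $\|\delta_k\|\le\tau\|r_k\|_{Q^{-1}}$. One solve with $Q$ per step suffices, because $Q^{-1}s_k$ can be updated from $Q^{-1}r_k$. The change of variables gives the following result.

**THEOREM 6.1.** *Let the spectrum of $Q^{-1}S$ lie in $[\lambda_1,\lambda_2]$, and let $0<\eta<1$ satisfy $\eta\ge\tau\|L^{-1}BA^{-1}\|$. Then the preconditioned form of (12), with the criterion above, satisfies*

$$
\|r_k\|_{Q^{-1}}\le c_Q\,\sigma^k,\qquad \|\epsilon_k\|_Q\le3c_Q\,\sigma^k/\lambda_1,\qquad \|e_k\|=O(\sigma^k),
$$

*where $c_Q$ is the constant of Theorem 3.2 with $w_0$ and $b$ measured in the $Q^{-1}$-norm.*

Theorems 2.2 and 5.1 carry over in the same way.

## 7. Model problem: The discrete Stokes equations.

For the Stokes discretizations in [8], $S$ has a one-dimensional null space. This causes no difficulty, because $b$, $w_k$, and $r_k$ all lie in
$$\operatorname{range}(B)+\operatorname{range}(C)=\operatorname{range}(S).$$
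Our results apply on that subspace, with $\lambda_1$ the smallest nonzero eigenvalue.

Table 1 evaluates the convergence factors for mesh width $h=1/32$. It uses the rounded values of $\kappa$ and of $\eta/\tau$ reported in [8, Tables 1 and 2]. The entries are values of the formulas, not measured rates.

**TABLE 1.** *Convergence factors for three Stokes problems from [8].*

| Discretization, preconditioner | $\kappa$ | $\tau$ | $\eta$ | Exact Uzawa | Bound of [8] | Theorem 2.2, best $\alpha$ | Theorem 3.2 |
|---|---|---|---|---|---|---|---|
| $P_1(h)P_1(2h)$, none | 128.07 | 1 | 0.32 | 0.985 | 1.516 | 0.992 | 0.918 |
| | | 1/4 | 0.08 | 0.985 | 1.135 | 0.987 | 0.863 |
| $P_1(h)P_1(2h)$, diagonal | 22.71 | 1 | 0.21 | 0.916 | 1.289 | 0.945 | 0.784 |
| | | 1/4 | 0.0525 | 0.916 | 1.020 | 0.924 | 0.694 |
| $P_1(h)P_1(h)$, diagonal | 9.82 | 1 | 0.10 | 0.815 | 1.014 | 0.851 | 0.625 |
| | | 1/4 | 0.025 | 0.815 | 0.869 | 0.825 | 0.549 |

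In five of the six cases, the earlier bound does not establish convergence. In all six, the guaranteed factor of algorithm (12) is smaller than the factor of the Uzawa algorithm with exact inner solves.
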